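\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Speed-driven plasticity and the threshold of mean-field chaos:\\ global stability and a sharp critical strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A synapse that follows the speed of its postsynaptic neuron does not change the linear stability of a silent random network. Wen and Huang recently concluded that such plasticity leaves the transition to chaos at gain $g=1$, whatever its strength $\lambda$ and time scale $\tau$. Here we study this question rigorously and beyond linear order, for infinite $\tanh$ networks with Gaussian couplings. We obtain three results. First, for all $\lambda\le1$ and all $\tau$, a network started from Gaussian activity of any amplitude falls silent if and only if $g\le1$. Second, every nonzero stationary mean-field state with a stable single-neuron response has a positive Lyapunov exponent. If the random couplings drift at a sufficiently small positive rate, the exponent is positive for $g>1$ and $\lambda\le1$ without any assumption of stationarity. Third, the threshold for the existence of stationary chaos equals one at every time scale if and only if $\lambda\le1$. For each $\lambda>1$ it drops to zero when synapses are fast enough, and for each $\tau$ it lies below one when $\lambda$ is large enough. We do not decide whether the states below $g=1$ are attracting.
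\end{abstract}

\maketitle

\textit{Introduction.}---
Random recurrent networks pass from silence to chaos when the gain of their couplings crosses one~\cite{SCS,CS}. Plastic synapses can change this picture. Hebbian plasticity can slow chaos down or make it freezable~\cite{CA}, and it can turn the onset into a discontinuous transition at a smaller gain~\cite{DH}. Wen and Huang~\cite{WH} studied an asymmetric rule driven by the speed of the postsynaptic neuron, which arises in predictive and generative learning~\cite{US,YHH}. They derived a stationary dynamical mean-field theory (DMFT) and a generalized Schr\"odinger equation for the Lyapunov exponent. From linear stability and numerical solutions they concluded that the rule does not move the transition. However, the plastic coupling is quadratic in the activity, so linear stability says nothing about states of finite amplitude. Moreover, the classical theory uses a Newtonian equation for the autocorrelation and the node theorem for the exponent, and both are lost when the neuron has a memory kernel. Even for the fixed kernel produced by adaptation, Ref.~\cite{MGS} finds stationary states by numerical iteration and leaves their exponent uncomputed. Here the kernel depends on the activity, varies in time, and has no fixed sign.

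We show that the conclusion of Ref.~\cite{WH} has a sharp range of validity. For strength $\lambda\le1$, the full time-dependent dynamics becomes silent exactly when $g\le1$ (Theorem~\ref{t:global}). Above that gain it has a positive Lyapunov exponent whenever the random couplings drift slowly enough (Theorem~\ref{t:drift}). For quenched couplings we prove chaos in stationary states: the Schr\"odinger exponent is always positive (Theorem~\ref{t:chaos}), and for $\lambda\le1$ ergodic stationary states exist exactly when $g>1$. For any $\lambda>1$ and sufficiently fast synapses, such states exist at every gain in $(0,1)$ (Theorem~\ref{t:threshold}). The longer proofs are in the Supplemental Material (SM) below.

\textit{Model.}---
The currents $\bm x\in\R^N$ and plastic couplings $\bm J_1$ obey
\begin{equation}
\dot{\bm x}=-\bm x+(\bm J_0+\bm J_1)\phi(\bm x),\qquad
\tau\dot{\bm J}_1=-\bm J_1+\frac{\lambda}{N}\dot{\bm x}\,\phi(\bm x)^T,
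\label{e:model}
\end{equation}
with $\phi=\tanh$, $\tau>0$ and $\lambda\in\R$. Initially $\bm J_1=0$, and the $x_i(0)$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\bm J_0$, with $\sigma>0$. The entries of $\bm J_0$ are independent centered Gaussian processes with covariance $g^2k(t,s)/N$, where $g>0$ and
\[
k(t,s)=e^{-\varepsilon|t-s|},\qquad\varepsilon\ge0 .
\]
The case $\varepsilon=0$ is the quenched model of Ref.~\cite{WH}. Of the four theorems, only Theorem~\ref{t:drift} uses a drift $\varepsilon>0$. Drifting couplings without plasticity are studied in Refs.~\cite{FG,PG}. We always send $N\to\infty$ before $t\to\infty$. Constants $c,K>0$ may depend on the parameters and change from line to line, but do not depend on time.

\textit{Dynamical mean-field theory.}---
We begin with the time-dependent form of the effective equation of Ref.~\cite{WH}. It is proved in SM~A.

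\begin{proposition}\label{p:mf}
For fixed $t,s$, the overlap $\bm x(t)\cdot\bm x(s)/N$ converges in probability to the covariance $C(t,s)$ of a centered Gaussian process $x$ with $x(0)\sim\mathcal N(0,\sigma^2)$ and
\begin{equation}
\cL x(t):=\dot x(t)+x(t)-\frac\lambda\tau\int_0^te^{-(t-s)/\tau}C_\phi(t,s)\dot x(s)\,ds=\eta(t).
\label{e:dmft}
\end{equation}
Here $C_\phi(t,s)=\E\,\phi(x(t))\phi(x(s))$, and $\eta$ is centered Gaussian, independent of $x(0)$, with covariance $g^2kC_\phi$. The same holds jointly for two copies that share $\bm J_0$ and start from independent Gaussian pairs of correlation $\varrho$. Their fields have cross-covariance $g^2k\,\E\,\phi(x^1(t))\phi(x^2(s))$.
\end{proposition}

For $x\sim\mathcal N(0,Q)$, define
\[
q(Q)=\E\phi(x)^2,\qquad a(Q)=\E\phi'(x)=1-q,\qquad h_n(Q)=Q^{(n-1)/2}\,\E\phi^{(n)}(x)/\sqrt{n!}\quad(n\ge1).
\]
Thus $h_1=a$, and $h_n=0$ for even $n$. Differentiating $a=\E\operatorname{sech}^2(\sqrt QZ)$, with $Z$ standard normal, gives $\frac12\E\phi'''=a'<0$. Hence $h_3\ne0$. Since $\phi^2<x\phi$ for $x\neq0$, and $Qa=\E\,x\phi(x)\ge\E|x|-1$, we have
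\begin{equation}
q<Qa,\qquad q<\frac{Q}{1+Q},\qquad a>\frac1{1+Q},\qquad a\ge\frac{c}{\sqrt{1+Q}}.
\label{e:gauss}
\end{equation}
Along a trajectory these functions are evaluated at $Q(t)=C(t,t)$. If $\rho$ is the correlation coefficient of $x(t)$ and $x(s)$, the Hermite expansion reads
\begin{equation}
C_\phi=BC,\qquad B=\sum_nh_n(t)h_n(s)\rho^{n-1},\qquad
C_{\phi'}:=\E\,\phi'(x(t))\phi'(x(s))=\sum_nn\,h_n(t)h_n(s)\rho^{n-1}.
\label{e:hermite}
\end{equation}
In particular $a^2\le\sum h_n^2=q/Q$ and $\sum nh_n^2\le1$.

We regard $x(t)$ and $\phi=\phi(x(t))$ as vectors in $\cH=L^2(\Omega)$, with norm $|\cdot|$. Equation~\eqref{e:dmft} then takes the form of the original network,
\begin{equation}
\dot x=-x+\eta+J_1\phi,\qquad \tau\dot J_1=-J_1+\lambda\,\dot x\otimes\phi,\qquad |\eta|^2=g^2q,
\label{e:hilbert}
\end{equation}
where $J_1$ is an operator on $\cH$ with Hilbert--Schmidt norm $\|J_1\|$. If $\varepsilon=0$, the map $\phi(x(t))\mapsto\eta(t)/g$ preserves inner products. In that case $\eta=J_0\phi$ for a fixed operator $J_0$ of operator norm $g$.

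Similarly, the scalar equation $\cL f=w$ is equivalent to
\begin{equation}
\dot f=-f+w+\ip{\xi}{\phi},\qquad\tau\dot\xi=-\xi+\lambda\dot f\phi,\qquad\xi(0)=0\in\cH .
\label{e:scalar}
\end{equation}
Its solution is $f=f(0)f_0+\cR w$, where $\cR w(t)=\int_0^tr(t,s)w(s)\,ds$. The kernel $r(\cdot,s)$ is the first component of the unforced solution that starts from $(1,\lambda\phi/\tau)$ at time $s$. For kernels $F$ and $X$, put
\[
\cT_FX(t,s)=g^2\int_0^t\!\!\int_0^sr(t,t')r(s,s')\,(kFX)(t',s')\,ds'dt',\qquad C^0=\sigma^2f_0\otimes f_0 .
\]
Products of kernels are pointwise. Equation~\eqref{e:dmft} gives the Volterra equation and series
\begin{equation}
C=C^0+\cT_BC=\sum_{n\ge0}\cT_B^nC^0 .
\label{e:series}
\end{equation}
We write $X\succeq X'$ if $X-X'$ is positive semidefinite. By the Schur product theorem, $kF\succeq kF'\succeq0$ and $X\succeq X'\succeq0$ imply $\cT_FX\succeq\cT_{F'}X'$. This order needs no sign condition on $r$.

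\textit{Global stability of the trivial fixed point.}---
Our first theorem holds for every initial amplitude and for arbitrarily strong negative plasticity.

\begin{theorem}\label{t:global}
Let $\varepsilon=0$, $\lambda\le1$, $\tau>0$ and $\sigma>0$, and put $\Delta=\max(g^2-1,0)$. Then $Q(t)$ is bounded, and the following hold.

(a) If $g^2\le9/8$, then $\limsup_{t\to\infty}Q(t)\le(4+\tau)\Delta$. If $\lambda\le0$, then $\limsup_{t\to\infty}Q(t)\le\Delta$ for every $g$. In particular, $Q(t)\to0$ for $g\le1$.

(b) If $g>1$, then $\liminf_{t\to\infty}t^{-1}\int_0^tQ>0$, and $C(t,s)\to0$ as $t\to\infty$ for each fixed $s$.
\end{theorem}

Thus activity sets in continuously at $g=1$, and above that gain it decorrelates from every earlier state. Part (b) is proved in SM~B. The proof of (a) starts from an energy that includes the norm of the weights, a standard device in adaptive control~\cite{IS}.

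\begin{lemma}\label{l:bounds}
If $\lambda\le1$ and $\varepsilon\ge0$, then $Q$ and $\|J_1\|$ are bounded, $|\dot x|\le K|x|$, and
$|f_0(t)|\le Ke^{-ct}$, $|r(t,s)|\le Ke^{-c(t-s)}$.
\end{lemma}

\begin{proof}
The case $\lambda=0$ is immediate. Otherwise put $m^2=\|J_1\|^2/|\lambda|$, $W=Q+\tau m^2$ and $w=J_1\phi$. Then
\[
\dot W=2\ip{\dot x}{x}+2\operatorname{sgn}(\lambda)\ip{\dot x}{w}-2m^2 .
\]
For $\lambda<0$ this equals $2\ip{\dot x}{\eta-\dot x}-2m^2\le|\eta|^2-|\dot x|^2-2m^2$. Since $Q\le3(|\dot x|^2+|\eta|^2+|\lambda|m^2)$, we get $\dot W\le K|\eta|^2-cW$.

For $0<\lambda\le1$, use $2\ip{\dot x}{x}=|\eta+w|^2-Q-|\dot x|^2$ and $|w|^2\le qm^2$. This gives
\begin{equation}
\dot W\le|\eta+w|^2+|w|^2-Q-2m^2
\le|\eta|^2+2|\eta|\sqrt q\,m-2am^2-Q
\le\Big(1+\frac{2q}{3a}\Big)|\eta|^2-Q-\frac{am^2}2 .
\label{e:energy}
\end{equation}
By $|\eta|\le g$ and the last bound in Eq.~\eqref{e:gauss}, the right side is negative for large $W$.

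In both cases $W$ is bounded. Hence $\inf_ta>0$ and $|\dot x|\le(1+g+\|J_1\|)|x|\le K|x|$. Now repeat the computation for the unforced system~\eqref{e:scalar}, with $(f,\xi)$ in place of $(x,J_1)$ and the same $\phi,q,a$. It gives $\dot W\le-cW$, which bounds $f_0$ and $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:global}(a)]
Let $0<\lambda\le1$ and $g^2\le9/8$. Equations~\eqref{e:gauss} and \eqref{e:energy} give
\[
(1+Q)\dot W\le Q(\Delta-Q/4)-m^2/2 .
\]
The right side is negative unless $Q\le4\Delta$ and $m^2\le2\Delta^2$. Since $W$ is bounded, $\limsup W\le4\Delta+2\tau\Delta^2\le(4+\tau)\Delta$.

For $\lambda\le0$ we apply the energy to one postsynaptic direction at a time. Let $\gamma=-\lambda/\tau$, fix a unit vector $e\in\cH$, and set $y=\ip ex$, $j_0=J_0^*e$ and $j=(J_0+J_1)^*e$. Then
\[
\dot y=-y+\ip j\phi,\qquad \frac{dj}{dt}=-\frac{j-j_0}\tau-\gamma\dot y\,\phi .
\]
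Consequently $U=|j|^2+\gamma y^2$ satisfies
\[
\tau\dot U=-2\ip j{j-j_0}-2\gamma\tau\dot y^2\le g^2-|j|^2\le g^2+\gamma Q-U .
\]
Define $\bar Q$ by $\tau\dot{\bar Q}=Q-\bar Q$ and $\bar Q(0)=Q(0)$. Then $U(t)\le g^2+\gamma\bar Q(t)$ for all $e$ and $t$. At a given time choose $e=x/|x|$, which is possible because $|\dot x|\le K|x|$ keeps $Q$ positive. We obtain
\[
\dot Q=-2Q+2\sqrt Q\ip j\phi\le-Q+q|j|^2\le-Q+q\,[g^2+\gamma(\bar Q-Q)].
\]
Let $\theta(v)=\max(v-\Delta,0)$. Since $Q/q\ge1+Q$,
\[
\frac d{dt}\Big[\int_0^Q\frac{\theta(v)}{q(v)}dv+|\lambda|\int_0^{\bar Q}\theta(v)\,dv\Big]
\le\theta(Q)\Big(g^2-\frac Qq\Big)-\gamma[\theta(Q)-\theta(\bar Q)](Q-\bar Q)\le-\theta(Q)^2 .
\]
The bracket on the left is nonnegative, so $\theta(Q)^2$ is integrable in time. As $Q$ is Lipschitz, $\theta(Q)\to0$.
\end{proof}

\textit{Maximum Lyapunov exponent without stationarity.}---
Take two copies with initial correlation $\varrho$, and let $C^{12}$ be their cross-covariance. By Eq.~\eqref{e:hermite}, $\E\phi(x^1(t))\phi(x^2(s))$ is a continuously differentiable function of $C^{12}(t,s)$. Its derivative is bounded by one and equals $C_{\phi'}$ at $C^{12}=C$. Gronwall's inequality therefore shows that, as $\varrho\uparrow1$, the quotient $(C-C^{12})/(1-\varrho)$ converges to the solution of
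\begin{equation}
D=C^0+\cT_{C_{\phi'}}D=\sum_{n\ge0}\cT_{C_{\phi'}}^nC^0 .
\label{e:tangent}
\end{equation}
The squared distance between the copies is amplified by $D(t,t)/\sigma^2$. The two-replica exponent~\cite{SCS,WH} is thus
$\Lambda=\liminf_{t\to\infty}(2t)^{-1}\log D(t,t)$.

\begin{theorem}\label{t:drift}
For every $g>1$ there is $\varepsilon_0(g)>0$ such that $\Lambda>0$ for all $0<\varepsilon<\varepsilon_0(g)$, $\lambda\le1$, $\tau>0$ and $\sigma>0$.
\end{theorem}

Both copies see the same drift, so the separation is produced by the dynamics. The proof compares the series~\eqref{e:series} and \eqref{e:tangent} term by term. The drift enters through the following lemma.

\begin{lemma}\label{l:mult}
Let $\varepsilon>0$. Let $p(t)$, $t\ge0$, and $v(t)$, $t\in\R$, take values in a real Hilbert space. Put $b=\ip pv$, $P(t,s)=\ip{p(t)}{p(s)}$ and $\|v\|_\varepsilon^2=(2\varepsilon)^{-1}\int(|\dot v|^2+\varepsilon^2|v|^2)$.

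(i) If $\|v\|_\varepsilon<\infty$, then $b\otimes b\preceq\|v\|_\varepsilon^2\,kP$.

(ii) If $v$ is bounded and Lipschitz, then $k\,(b\otimes b)\preceq K\,kP$.
\end{lemma}

\begin{proof}
The kernel $k$ is reproducing for $\|\cdot\|_\varepsilon$. For times $t_i$ and real weights $w_i$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_iw_i\ip{p(t_i)}{v(t_i)}\Big)^2\le\|v\|_\varepsilon^2\sum_{i,j}w_iw_j\,(kP)(t_i,t_j),
\]
which is (i). For (ii), replace $v$ by $fv$ with $f$ scalar, and note that $\|fv\|_\varepsilon\le K\|f\|_\varepsilon$. The supremum of the left side over $\|f\|_\varepsilon\le1$ is $\sum w_iw_jk(t_i,t_j)b(t_i)b(t_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:drift}]
Let $p_n(t)=(\cT_B^nC^0)(t,t)\ge0$, so that $Q=\sum p_n$. Since $|kB|\le1$, we have $\sqrt{p_{n+1}(t)}\le g\int_0^t|r(t,s)|\sqrt{p_n(s)}\,ds$. Lemma~\ref{l:bounds} gives, for any $\varepsilon\ge0$,
\begin{equation}
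\sqrt{p_n(t)}\le Ke^{-ct}(Kt)^n/n! .
\label{e:depth}
\end{equation}
For $0<\vartheta<1$ we have $\sum_{n\le\alpha t}(Kt)^n/n!\le\vartheta^{-\alpha t}e^{\vartheta Kt}$. Choosing first $\vartheta$ and then $\alpha>0$ small, we get $\sum_{n\le\alpha t}p_n(t)\to0$.

In SM~C we choose $\varepsilon_0(g)$ and prove $\inf_tQ(t)>0$. Hence $\hat x=x/|x|$ is Lipschitz, and $h_3$ is Lipschitz and bounded away from zero. Apply Lemma~\ref{l:mult}(ii) to $p=h_3\,\hat x\otimes\hat x$ and $v=(a/h_3)\,\hat x\otimes\hat x$, extended as a constant to $t<0$. With $B_+=B-a\otimes a$, this gives
\[
k\,(a\otimes a)\preceq K\,k\,(h_3\otimes h_3)\rho^2\preceq K\,kB_+ .
\]
Equation~\eqref{e:hermite} also gives $C_{\phi'}\succeq B+2B_+$. Therefore $kC_{\phi'}\succeq(1+\delta)kB$ with $\delta=2/(K+1)$, and
\[
D(t,t)\ge\sum_n(1+\delta)^np_n(t)\ge(1+\delta)^{\alpha t}\,[Q(t)-o(1)] .
\]
Thus $\Lambda\ge\frac\alpha2\log(1+\delta)>0$.
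\end{proof}

\textit{Stationary activity is always chaotic.}---
We return to $\varepsilon=0$ and allow any $\lambda$. A stationary covariance has the form $Q\rho(u)$, where $\rho(u)=\int e^{i\omega u}\mu(d\omega)$ and $\mu$ is a symmetric probability measure. Define
\begin{equation}
\nu=\sum_nh_n^2\mu^{*n},\quad \varpi=\frac Qq\nu,\quad\kappa=\lambda q,\quad
Y(z)=1-\kappa\int\frac{\varpi(d\omega)}{1+\tau(z-i\omega)},\quad\ell(z)=1+zY(z).
\label{e:ell}
\end{equation}
The probability measure $\varpi$ is the normalized spectrum of $\phi(x)$, and $\ell$ is the symbol of $\cL$. Write $M(\omega)=|\ell(i\omega)|^2$ and $\Gamma=\inf_{\re z\ge0}|\ell(z)|$. Note that $\Gamma\le\ell(0)=1$. We call $(Q,\mu)$ an \emph{active state} at gain $g$ if
\begin{equation}
Q>0,\qquad\Gamma>0,\qquad M\mu=g^2\nu .
\label{e:closure}
\end{equation}
The last condition is the DMFT closure of Ref.~\cite{WH}. The condition $\Gamma>0$ says that the single-neuron response is stable. The state is \emph{ergodic} if $\mu$ has no atoms, that is, if the activity has no static or periodic component.

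For $\lambda\le1$ and $g>1$, if $C(t+u,t)$ converges for all $u$ as $t\to\infty$, its limit is an active state. Indeed, $Q>0$ by Theorem~\ref{t:global}, and $\Gamma>0$ by Eq.~\eqref{e:margin} below. The kernel $r(t+u,t)$ converges to the response with transform $1/\ell$, and Lemma~\ref{l:bounds} justifies passing to the limit in $C=C^0+\cT_BC$.

For $\beta\ge0$, let $E_0(\beta)$ be the bottom of the spectrum of
\[
H_\beta=|\ell(\beta+i\hat p)|^2-g^2C_{\phi'}(u),\qquad\hat p=-i\partial_u .
\]
In Ref.~\cite{WH} the maximum Lyapunov exponent is the largest root of $E_0$.

\begin{theorem}\label{t:chaos}
For any $\lambda\in\R$ and $\tau,g>0$, every active state has $E_0(0)<0$, and the largest root of $E_0$ exists and is positive. Moreover, the solution of Eq.~\eqref{e:tangent} with the kernels of this state satisfies $\limsup_{t\to\infty}t^{-1}\log D(t,t)>0$.
\end{theorem}

\begin{proof}
In place of the node theorem we use $\rho$ itself as a trial function, with a cutoff as in the IMS localization formula~\cite{CFKS}. The function $Y(i\omega)$ has bounded derivatives and tends to one at infinity. Hence $M\ge c(1+\omega^2)$ and $|M''|\le K(1+\omega^2)$. By Eq.~\eqref{e:closure}, $\mu$ has a finite second moment.

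Take $\psi(u)=\rho(u)e^{-u^2/2R^2}$ with $R\ge1$. A Gaussian integration gives
\[
\ip\psi{M(\hat p)\psi}=\iint\sqrt\pi R\,e^{-R^2(\omega-\omega')^2/4}\;
\E\,M\Big(\frac{\omega+\omega'}2+\frac Z{\sqrt2R}\Big)\,\mu(d\omega)\mu(d\omega').
\]
The expectation differs from $[M(\omega)+M(\omega')]/2$ by at most $K(1+\omega^2+\omega'^2)[R^{-2}+(\omega-\omega')^2]$. This difference contributes $O(1/R)$ to the integral. By Eq.~\eqref{e:closure}, the main term is $g^2\sum h_n^2\int\rho^{n+1}e^{-u^2/R^2}du$. Subtracting the potential term, and recalling that $n$ is odd, we find
\[
\ip\psi{H_0\psi}=-g^2\sum_n(n-1)h_n^2\int\rho^{n+1}e^{-u^2/R^2}du+O(1/R)
\le-2g^2h_3^2\int\rho^4e^{-u^2}du+O(1/R).
\]
This is negative for large $R$. The ratio $|\ell(\beta+i\omega)|^2/(1+\omega^2)$ is bounded away from zero and is continuous in $\beta$, uniformly in $\omega$. Thus $E_0$ is continuous. It tends to $+\infty$ because $|Y-1|\le|\kappa|/(1+\tau\beta)$. Its largest root is therefore positive.

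For the last claim we use the Schur test. If $S$ is a finite symmetric positive measure and $F>0$ almost everywhere, then
\begin{equation}
\int|\psi|\,(S*|\psi|)\le\int|\psi|^2\,\frac{S*F}F .
\label{e:schur}
\end{equation}
Choose $\beta>0$ with $E_0(\beta)<0$, and suppose that $D(t,t)$ grows subexponentially. Then
$F(\omega)=\int_0^\infty\!\int_0^\infty e^{-\beta(t+s)-i\omega(t-s)}D\,dt\,ds$
is finite and nonnegative. The Laplace transforms of $f_0$ and $r$ are $Y/\ell$ and $1/\ell$. At $z=\beta+i\omega$, Eq.~\eqref{e:tangent} becomes
\[
|\ell|^2F=\sigma^2|Y|^2+g^2S*F,\qquad S=\sum_nnh_n^2\mu^{*(n-1)} .
\]
So $F>0$ almost everywhere, and Eq.~\eqref{e:schur} gives $H_\beta\ge0$, a contradiction.
\end{proof}

\textit{Plasticity above unit strength can move the threshold.}---
By Theorem~\ref{t:chaos}, the threshold for the existence of stationary chaos is
\[
g_c(\lambda,\tau)=\inf\{g>0:\text{there is an active state at gain }g\}.
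\]

\begin{theorem}\label{t:threshold}
For quenched couplings, $g_c(\lambda,\tau)=1$ for all $\tau>0$ if and only if $\lambda\le1$. More precisely:

(a) If $\lambda\le1$ and $\tau>0$, there is no active state for $g\le1$, and there is an ergodic one for every $g>1$.

(b) If $\lambda>1$, there is $\tau_0(\lambda)>0$ such that for $\tau<\tau_0(\lambda)$ there is an ergodic active state for every $g\in(0,1)$. Hence $g_c=0$.

(c) For every $\tau>0$ there is $g_1(\tau)<1$ such that, for all sufficiently large $\lambda$, there is an ergodic active state at some gain $g\le g_1(\tau)$.
\end{theorem}

We prove nonexistence here. The states are constructed in SM~D and SM~E. For $\re z\ge0$, the integrand in Eq.~\eqref{e:ell} has positive real part and modulus at most one. If $\kappa<1$, it follows that $\re Y\ge\min(1,1-\kappa)$ and $|\ell|=|Y||z+1/Y|\ge\re Y/|Y|$. Therefore
\begin{equation}
|\ell(i\omega)|\ge|\omega|\min(1,1-\kappa),\qquad
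\Gamma\ge\begin{cases}\sqrt{1-\kappa^2},&0\le\kappa<1,\\(1+|\kappa|)^{-1},&\kappa<0.\end{cases}
\label{e:margin}
\end{equation}
Integrating Eq.~\eqref{e:closure} gives $g^2=(Q/q)\int M\,d\mu$. For $0\le\lambda\le1$ we have $M\ge1-q^2\ge a$, so $g^2\ge Qa/q>1$. For $\lambda<0$, an integration by parts gives
\[
\int\re\ell(i\omega)\,d\mu-1=\frac\lambda\tau\int_0^\infty e^{-u/\tau}C_\phi\,\rho'\,du
=\frac{\lambda Q}{\tau^2}\int_0^\infty e^{-u/\tau}\sum_nh_n^2\frac{\rho^{n+1}-1}{n+1}\,du\ge0 .
\]
Hence $\int M\,d\mu\ge1$ and $g^2\ge Q/q>1$. This proves nonexistence.

The value $\lambda=1$ has a simple meaning. For fast synapses, $\ell(z)\simeq1+(1-\lambda q)z+\lambda q\tau z^2$, which describes an oscillator with friction $1-\lambda q$. Since $q<1$, the friction can vanish at finite activity only if $\lambda>1$. Close to that activity the neuron is sharply resonant, and very weak random couplings suffice to close the DMFT equation.

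\textit{Concluding remarks.}---
Speed-driven plasticity of strength at most one preserves the onset of activity at $g=1$, at every synaptic time scale and every initial amplitude. Above unit strength, chaotic solutions of the same mean-field theory can coexist with the linearly stable silent state, down to zero gain. However sharp the preferred frequency found in Ref.~\cite{WH} becomes, an active state remains chaotic.

Two questions remain open. For exactly quenched couplings we have not shown that the correlation function becomes stationary, nor that $\Lambda>0$ without stationarity. The bound in Theorem~\ref{t:drift} degenerates as $\varepsilon\to0$. We also have not determined whether the states below $g=1$ attract nearby mean-field trajectories or only bound the basin of silence. The shift in Theorem~\ref{t:threshold}(c) may be very small for slow synapses.

\section*{Supplemental Material}

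\textit{A. The infinite-size limit.}---
We prove Proposition~\ref{p:mf} by combining Gaussian conditioning~\cite{Bo,BM} with time discretization, as in Ref.~\cite{CCM}. Fix $T$ and apply Euler's scheme with step $\delta$ to both copies on $[0,T]$. After eliminating $\bm J_1$, each iterate is a linear combination of its initial vector and the earlier fields $\bm J_0(t_l)\phi(\bm x_l)$. The coefficients are polynomials in the earlier overlaps $\phi(\bm x_l)\cdot\phi(\bm x_{l'})/N\in[-1,1]$.

Choose unit vectors $e_l$ with $e_l\cdot e_{l'}=k(t_l,t_{l'})$. At the grid times we can write $\bm J_0(t_l)\bm y=gN^{-1/2}\bm G(e_l\otimes\bm y)$ for one rectangular standard Gaussian matrix $\bm G$. The scheme multiplies $\bm G$ only on the right. Apply Gram--Schmidt to the successive vectors $e_l\otimes\phi(\bm x_l)$ of the two copies, adding an arbitrary new direction when the residual vanishes. Each new unit vector is determined by the initial data and the earlier products. Their images under $\bm G$ are therefore independent standard Gaussian vectors, independent of the initial data.

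Thus every iterate and every field is a linear combination, with bounded random coefficients, of a fixed number of independent Gaussian vectors. The law of large numbers holds uniformly over bounded coefficients, because $\phi$ is Lipschitz. Up to errors that vanish in probability, three facts follow. The fields are orthogonal to the initial vectors. Their overlaps are $g^2k$ times those of $\phi(\bm x_l)$. The latter are the Gaussian expectations determined by the overlaps of $\bm x_l$. By induction on $l$, all overlaps converge to those of the Euler scheme for Eq.~\eqref{e:dmft}.

Now measure $\bm x$ by $N^{-1/2}\|\bm x\|_2$ and $\bm J_1$ by its Frobenius norm. Since $|\phi|\le1$, the vector field~\eqref{e:model} has linear growth and is Lipschitz on bounded sets. The constants depend on $N$ only through $\|\bm J_0\|_{\rm op}$. The standard bound $\E\|\bm J_0(t)\|_{\rm op}^2\le K$ and Doob's inequality for the martingale $e^{\varepsilon t}\bm J_0(t)$ show that $\sup_{t\le T}\|\bm J_0(t)\|_{\rm op}$ is bounded in probability, uniformly in $N$. Also $\E\|\bm J_0(t)-\bm J_0(s)\|_{\rm op}\le K|t-s|^{1/2}$.

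By Gronwall's inequality, the Euler error is $O(\sqrt\delta)$ in probability, uniformly in $N$. Hence the discrete mean-field covariances are Cauchy as $\delta\to0$, and the true overlaps converge to their limit. These covariances are uniformly Lipschitz, so they converge uniformly. Passing to the limit in the linear Volterra equation for $\dot x$ gives Eq.~\eqref{e:dmft}. \qed

\medskip
\textit{B. Persistence above unit gain.}---
We prove Theorem~\ref{t:global}(b). By Eq.~\eqref{e:series}, $|C(t,s)|\le\sum_n\sqrt{p_n(t)p_n(s)}$. Equation~\eqref{e:depth}, the bound $p_n\le Q\le K$ and dominated convergence give $C(t,s)\to0$.

To bound the activity below, we continue the gain to complex values, in the spirit of Herman's method~\cite{He}. Put $f_{n+1}=\cR(af_n)$. Since $k=1$ and $B\succeq a\otimes a$, we have $Q\ge p_n\ge\sigma^2g^{2n}f_n^2$. The entire function $f(t;z)=\sum z^nf_n(t)$ solves $\cL f=zaf$ with $f(0)=1$. It is therefore bounded, uniformly in $t$, on a fixed closed disc $\mathbb D\subset\{\re z>1,\ |z|<g\}$.

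In Eq.~\eqref{e:scalar}, set $\zeta=\xi-\lambda f\phi/\tau$. Then
\[
\dot f=(z-1)af+(\lambda/\tau-1)qf+\ip\zeta\phi,\qquad
\dot\zeta=-\zeta/\tau-(\lambda/\tau)f\,(\phi/\tau+\dot\phi).
\]
Each of $q$, $|\phi|$ and $|\dot\phi|$ is at most $K\sqrt Q$. Put $I=\int_0^t\sqrt Q$ and $F(z)=f(t;z)\exp[-(z-1)\int_0^ta]$. Gronwall's inequality for $|f|+|\zeta|$ gives
\[
\log|F(z)|\le K+KI\qquad(\re z\ge1).
\]
Since $\inf a>0$, we also have $\log|F|\le K-ct$ on $\mathbb D$.

Next fix a large real $z_0>g$. The solution starts in the cone $|\zeta|\le(1+|\lambda|/\tau)f$. On its boundary $d|\zeta|/dt\le Kf$, while $\dot f\ge[(z_0-1)\inf a-K]f$. The cone is therefore invariant. Inside it $\dot f\ge[(z_0-1)a-K\sqrt Q]f$, so $\log F(z_0)\ge-KI$.

Apply the two-constants theorem to the bounded analytic function $F$ on $\{\re z>1\}\setminus\mathbb D$. The harmonic measure of $\partial\mathbb D$ at $z_0$ is positive and independent of $t$. Hence $-KI\le K+KI-ct$. Thus $\liminf I/t>0$, and $t^{-1}\int_0^tQ\ge(I/t)^2$ completes the proof. \qed

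\medskip
\textit{C. A uniform lower bound under drift.}---
We show that $\inf_tQ>0$ in the setting of Theorem~\ref{t:drift}. Let $S_n$ be a sum of $n$ independent exponential variables of mean one. By Donsker's theorem there is $p_*>0$ with the following property for all large integers $L$. From any point of $[-L/2,L/2]$, the centered walk stays in $[-L,L]$ for $L^2$ steps and ends in $[-L/2,L/2]$ with probability at least $p_*$. Hence
\[
\mathbb P\Big(\max_{i\le n}|S_i-i|\le L\Big)\ge p_*^{1+n/L^2}.
\]
Fix $L$ with $gp_*^{1/L^2}>1$, and set $\varepsilon_0(g)=L^{-1}\log(gp_*^{1/L^2})$.

Fix a smooth nonzero $\psi\ge0$ supported in $[0,1]$, and write $\psi_s=\psi(\cdot-s)$. Apply Lemma~\ref{l:mult}(i) with $p=ax$ and $v=\psi_sx/(aQ)$. Since $|\dot x|\le K|x|$, we have $\|v\|_\varepsilon^2\le K/Q(s)$. Thus $k(a\otimes a)C\succeq cQ(s)\,\psi_s\otimes\psi_s$. Iterating $C\succeq\cT_{a\otimes a}C$ gives
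\begin{equation}
C\succeq cQ(s)\,\cT_{a\otimes a}^n(\cR\psi_s\otimes\cR\psi_s),
\label{e:seed}
\end{equation}
with $c$ independent of $n$ and $s$.

Suppose that $\inf Q=0$. Choose $t_j\to\infty$ with $Q(t_j)=\min_{[0,t_j]}Q\to0$. Fix $n$, put $T=n+L+1$, and evaluate Eq.~\eqref{e:seed} at $(t_j,t_j)$ with $s=t_j-T$. The right side involves only the window $[s,t_j]$, on which $Q\le e^{KT}Q(t_j)\to0$. On this window $a\to1$ and $r(t,t')-e^{-(t-t')}\to0$ uniformly. Since $Q(t_j)\le Q(s)$, the limit is
\[
1\ge c\,g^{2n}\,\E\Big[\psi(T-S_{n+1})\psi(T-S'_{n+1})\,e^{-\varepsilon\sum_{i\le n}|S_i-S_i'|}\Big],
\]
where $S'$ is an independent copy of $S$.

Restrict both walks to the event above. Then $T-S_n\in[1,2L+1]$, so the last step of each walk contributes at least $e^{-2L-1}\int\psi$. We obtain $1\ge c\,(gp_*^{1/L^2}e^{-\varepsilon L})^{2n}$ for every $n$. This is false when $\varepsilon<\varepsilon_0$. \qed

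\medskip
\textit{D. Construction of ergodic states.}---
Even without plasticity, the closure equation has static and periodic solutions~\cite{SCS,CS}. The next lemma avoids them. Measures carry the weak topology.

\begin{lemma}\label{l:exist}
Fix $\lambda$, $\tau$, $0<Q_-<Q_+$ and $A_0>0$, and put $A=1+A_0[1+4/a(Q_+)^2]$. Let $X$ consist of the pairs $(Q,\mu)$ with $Q\in[Q_-,Q_+]$ and $\mu$ a symmetric probability measure of second moment at most $A$. Suppose that
\begin{equation}
\omega^2\le A_0[1+M(\omega)]\qquad\text{for all }\omega\text{ and all }(Q,\mu)\in X .
\label{e:tight}
\end{equation}
Then for any continuous real function $\Theta(\mu,g)$ there are $(Q,\mu)\in X$ and $g\ge0$ such that:

(i) $\Theta<0$ implies $Q=Q_-$, and $\Theta>0$ implies $Q=Q_+$;

(ii) $\Gamma\sqrt{Q/q}\le g\le\Gamma/a$;

(iii) if $g>0$, then $(Q,\mu)$ is an ergodic active state at gain $g$.
\end{lemma}

\begin{proof}
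\emph{Step 1: a smoothed problem.}
The set $X$ is convex and compact. The measure $\nu$ depends continuously on $(Q,\mu)$, and its second moment is at most $A$. Thus $Y(z)\to1$ as $|z|\to\infty$ in $\re z\ge0$, uniformly on $X$. It follows that $\Gamma$ is continuous.

Let $G_\delta$ be the centered Gaussian density of variance $\delta$. When $\Gamma>0$, define
\[
\hat g=\min\Big\{\frac{2\Gamma}a,\Big(\int\frac{G_\delta*\nu}M\Big)^{-1/2}\Big\},\qquad F=\hat g^2\,\frac{G_\delta*\nu}M .
\]
When $\Gamma=0$, set $\hat g=0$ and $F=0$. Both $\hat g$ and $F\in L^1$ are continuous on $X$. At points with $\Gamma=0$ this follows by dominated convergence, since $\hat g^2/M\le4/a^2$ and the zeros of $M$ are isolated.

Consider the map
\[
\mu\mapsto\Big[F+\Big(1-\int F\Big)G_1\Big]d\omega,\qquad
Q\mapsto\text{the point of }[Q_-,Q_+]\text{ nearest to }Q+\Theta(\mu,\hat g).
\]
By Eq.~\eqref{e:tight}, the new second moment is at most $A_0(1+\hat g^2)+1\le A$. The Schauder--Tychonoff theorem gives a fixed point. Choose $\delta_j\to0$ so that the fixed points and their gains converge, $(Q_j,\mu_j,g_j)\to(Q,\mu,g)$. Property (i) holds at each fixed point. So does the lower bound in (ii), because $M\ge\Gamma^2$ and $a^2\le q/Q$. Both pass to the limit. If $g=0$ we are done, so assume $g>0$. Then $\Gamma\ge ga/2>0$.

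\emph{Step 2: the closure equation.}
For large $j$, the density $F_j>0$ of $\mu_j$ satisfies $M_jF_j\ge g_j^2a_j^2G_{\delta_j}*F_j$. Apply Eq.~\eqref{e:schur} to a continuous $\psi$ of compact support, and let $j\to\infty$. We get $g^2a^2\int\psi^2\le\int M\psi^2$, so $M\ge g^2a^2$. The maximum principle for $1/\ell$ gives $\Gamma\ge ga$, which completes (ii). In particular $g_j<2\Gamma_j/a_j$ for large $j$, and then
\begin{equation}
M_j\mu_j=g_j^2\,G_{\delta_j}*\nu_j .
\label{e:smooth}
\end{equation}
The limit satisfies Eq.~\eqref{e:closure}.

\emph{Step 3: absence of atoms.}
Suppose that $\mu(\{\omega_0\})=p>0$. Choose intervals $I_j$ shrinking to $\omega_0$ with $\mu_j(I_j)\to p$. Since $\mu_j$ has a density, the Riemann--Lebesgue lemma and continuity give $u_j$ with
\[
\Big|\int_{I_j}e^{iu_j\omega}d\mu_j\Big|=\tfrac12\mu_j(I_j).
\]
Along a subsequence, $e^{iu_j\omega}\mu_j\to\chi$ and $e^{iu_j\omega}G_{\delta_j}d\omega\to b\,\delta_0$, where $\delta_0$ is the point mass at zero and $|b|\le1$. We have $|\chi|\le\mu$. Also $|\chi(\{\omega_0\})|=p/2$, because the restriction of $\mu_j$ to the complement of $I_j$ converges to a measure with no atom at $\omega_0$.

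Multiplication by $e^{iu_j\omega}$ distributes over convolution. Equation~\eqref{e:smooth} therefore gives $M\chi=bg^2\sum h_n^2\chi^{*n}$. Put $\mu_*(\omega)=\mu(\{\omega\})$ and $\chi_*(\omega)=|\chi(\{\omega\})|$. These are even summable functions with $0\le\chi_*\le\mu_*$. Taking atomic parts yields, with discrete convolution,
\[
M\mu_*=g^2\sum_nh_n^2\mu_*^{*n},\qquad M\chi_*\le g^2\sum_nh_n^2\chi_*^{*n}.
\]
Multiply the first relation by $\chi_*$ and the second by $\mu_*$, and sum over $\omega$. This gives
\[
\sum_nh_n^2\,\big[(\mu_*^{*(n-1)}-\chi_*^{*(n-1)})*\mu_**\chi_*\big](0)\le0 .
\]
Every term is nonnegative, and the term $n=3$ is at least $h_3^2\,(3p^2/4)(p^2/2)>0$. This contradiction proves (iii).
\end{proof}

\textit{E. Completion of the proof of Theorem~\ref{t:threshold}.}---
\emph{Part (a).}
Fix a target gain $g_*>1$. Choose $Q_-$ so small that $1/a(Q_-)<g_*$. By Eq.~\eqref{e:margin}, $\Gamma^2Q/q$ is at least $aQ$ for $0\le\lambda\le1$, and at least $Q/(1+|\lambda|)^2$ for $\lambda<0$. Choose $Q_+$ so that this bound exceeds $g_*^2$. Condition~\eqref{e:tight} holds with $A_0=a(Q_+)^{-2}$.

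Apply Lemma~\ref{l:exist} with $\Theta=g_*-g$. If $g>g_*$, then $Q=Q_-$, contradicting the upper bound in (ii). If $g<g_*$, then $Q=Q_+$, contradicting the lower bound. Thus $g=g_*$.

\emph{Part (b).}
Fix $Q_+$ with $\kappa_+=\lambda q(Q_+)>1$, and take $A_0=16/\tau$ with $\tau\le1$. In this part $K$ depends only on $\lambda$ and $Q_+$. On $X$ the second moment of $\varpi$ is at most $A/a^2\le K/\tau$. Expand the integrand in Eq.~\eqref{e:ell} about $\omega=0$. The linear term vanishes by symmetry, and the remainder has modulus at most $\tau^2\omega^2$. Hence
\begin{equation}
\Big|Y(z)-\frac{1-\kappa+\tau z}{1+\tau z}\Big|\le K\tau\qquad(\re z\ge0).
\label{e:fast}
\end{equation}
If $\tau\omega^2\ge16$ and $\tau$ is small, then $|Y(i\omega)|\ge4\sqrt{\tau/(1+16\tau)}-K\tau\ge2\sqrt\tau$. So $|\ell(i\omega)|\ge2\sqrt\tau|\omega|-1\ge\sqrt\tau|\omega|$, which proves Eq.~\eqref{e:tight}.

At $Q=Q_+$ and the real point $z=(\kappa_+-1)/(2\tau)$, Eq.~\eqref{e:fast} gives $Y\le-(\kappa_+-1)/(\kappa_++1)+K\tau$. Thus $\ell(z)<0$ for small $\tau$. Since $\ell(0)=1$, we have $\Gamma=0$ whenever $Q=Q_+$. These conditions on $\tau$ do not involve $Q_-$, and they define $\tau_0(\lambda)$.

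Given $g_*\in(0,1)$, choose $Q_-$ with $1-[\lambda q(Q_-)]^2>g_*^2$, and take $\Theta=g-g_*$. If $g>g_*$, then $Q=Q_+$ and (ii) gives $g=0$. If $g<g_*$, then $Q=Q_-$ and (ii) gives $g\ge\Gamma>g_*$. Both are impossible, so $g=g_*$.

\emph{Part (c).}
Fix $\tau$. For a number $\kappa$ and a symmetric probability measure $\varpi$, put $\Psi(\omega)=[M(\omega)-1]/\omega^2$. This function is even and analytic in a fixed strip. Together with its derivatives, it depends continuously on $(\kappa,\varpi)$, locally uniformly in $\omega$. For $\varpi=\delta_0$,
\[
\Psi(\omega)=\frac{(1-\kappa)^2-2\kappa\tau+\tau^2\omega^2}{1+\tau^2\omega^2},
\]
as in the slow-activity formula of Ref.~\cite{WH}. Let $\kappa_p\in(0,1)$ be the smaller root of $(1-\kappa)^2=2\kappa\tau$, and fix $\kappa_1\in(\kappa_p,1)$. Put $d(\varpi)=\int\min(1,\omega^2)\,d\varpi$.

We claim that there is $d_0>0$ such that
\begin{equation}
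0\le\kappa\le\kappa_1,\quad d(\varpi)\le d_0,\quad\Psi\ge0
\quad\Longrightarrow\quad
\kappa<\kappa_1\ \text{ and }\ \Psi(\omega)>0\text{ for }\omega\ne0 .
\label{e:claim}
\end{equation}
Otherwise take counterexamples with $\varpi_j\to\delta_0$ and $\kappa_j\to\kappa$. Then $\Psi(0)\ge0$ forces $\kappa\le\kappa_p$, so eventually $\Psi_j$ has a zero $\omega_j\ne0$. These zeros are bounded, because $\Psi_j\ge(1-\kappa_1)^2-\omega^{-2}$. Hence $\omega_j\to0$ and $\kappa=\kappa_p$. But then $\Psi''(0)=2\tau^2>0$, so $\Psi_j$ is even and strictly convex on a fixed neighborhood of zero. This gives $\Psi_j(\omega_j)>\Psi_j(0)\ge0$, a contradiction.

For large $\lambda$, define $Q_\pm$ by $\lambda q(Q_-)=1/\lambda$ and $\lambda q(Q_+)=\kappa_1$. Apply Lemma~\ref{l:exist} with $A_0=(1-\kappa_1)^{-2}$ and $\Theta=d_0-d(\mu)$. It gives ergodic active states with $\sqrt{1-\kappa_1^2}\le g\le1/a$. As $\lambda\to\infty$, we have $Q\to0$ and $a\to1$, while $A$ stays bounded. It remains to exclude a sequence $\lambda\to\infty$ along which $g\to1$.

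Along a subsequence, $\kappa$ and $\mu$ converge. The measure $\varpi$ has the same limit as $\mu$, because $\sum_{n\ge3}h_n^2\le1-a^2\to0$. In the limit, (ii) gives $\Psi\ge0$, and Eq.~\eqref{e:closure} gives $\omega^2\Psi\,\mu=0$.

If the limit has $d(\mu)>d_0$, then eventually $\Theta<0$ and $Q=Q_-$. So $\kappa=0$, $\Psi=1$ and $\mu=\delta_0$, which contradicts $d(\mu)>d_0$. If $d(\mu)\le d_0$, then Eq.~\eqref{e:claim} gives $\mu=\delta_0$ and $\kappa<\kappa_1$. But then eventually $\Theta>0$ and $Q=Q_+$, so $\kappa=\kappa_1$, again a contradiction. Hence $\limsup_{\lambda\to\infty}g<1$. \qed

\end{document}
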